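# Residually Finite Group Environments Cannot Be Learned in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether undecidability is the only reason why an agent can fail to learn a finitely presented group environment. The natural test case is the class of finitely presented residually finite groups. One algorithm solves all their word problems from a presentation, and an exploring agent observes a complete presentation after finitely many steps. We show that this class is nevertheless not learnable in the limit, even with only two actions, and that neither finite teams nor randomization help. An agent can make almost all of its hypotheses correct, but to converge it needs an oracle. The oracles that suffice are exactly the high ones. If residual finiteness is weakened to solvability of the word problem, even eventual correctness is impossible.

## 1 Introduction

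If an infinite environment obeys finitely many laws, and these laws make it completely predictable, can an agent learn it by experimenting?

Bartók, Szepesvári and Zilles [3] introduced a model in which this question can be made precise. The states are the elements of an unknown group, the actions are generators, and the agent has to converge to a program for the word problem. They show that finite groups are learnable and that finitely presented groups are not. The reason for the negative result is that some finitely presented groups have no such program. This leaves open what happens when there is something to be learned.

### 1.1 Learning residually finite environments

A group is *residually finite* if every nontrivial element remains nontrivial in some finite quotient. All classes learned in [3] consist of finitely presented residually finite groups, and it is tempting to expect the same result for all such groups. McKinsey's algorithm [15] turns a finite presentation of such a group into a decision procedure, and the agent can collect a presentation by trying all action sequences in turn. It only has to stop adding redundant relations at some point.

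We show that this cannot be done. Our results are as follows.

- Finitely presented groups with solvable word problem are not even learnable *behaviourally*, that is, with almost all hypotheses correct (Theorem 2).
- Finitely presented residually finite groups are learnable behaviourally. They are not learnable in the limit by one agent, by a finite team, or with any fixed positive probability (Theorem 3).
- With an oracle $X$ they are learnable in the limit if and only if $X$ is high (Theorem 4).

The negative results hold for two actions of finite order, and also for three actions of order 2. Both numbers are optimal.

The high oracles are also exactly those that allow *all* recursive functions to be learned [1]. In this sense, residually finite environments are as hard to learn as arbitrary computable ones.

### 1.2 Related work

The closest result is due to Kharlampovich, Myasnikov and Sapir [11], who construct finitely presented residually finite solvable groups with arbitrarily hard word problem. This excludes learning by enumerating total programs, but not learning in general. Arbitrarily hard environments can be learned if, for instance, the number of their idle actions encodes a correct program. Conversely, Theorem 3 implies that finitely presented residually finite groups have arbitrarily hard word problems, although our groups are not solvable.

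Boone and Rogers [7] showed that no single algorithm solves all solvable word problems of finitely presented groups. Bridson and Wilton [8] showed that presentations of finitely presentable matrix groups cannot be computed from generators, and Rauzy [20] compares algorithmic descriptions of groups systematically. These results concern algorithms that must commit to an answer, whereas a learner may revise its answer finitely often. Learning other algebraic objects is studied in [6, 22].

Behavioural learning was separated from Gold's learning in the limit [10] by classes of functions built for that purpose [4, 9]. Here the separating class has a purely algebraic definition. Our diagonal arguments descend from those in [4, 9, 21], and related highness theorems appear in [1, 13]. Such arguments typically complete a partial function in several ways. Our residually finite groups allow only one completion, so we give the arguments in full.

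## 2 Preliminaries

For a finite alphabet $A$, let $A^*$ be the set of words over $A$. Suppose that $A$ generates a group $G$ as a monoid. A *relation* is a word in $A^*$ equal to $1$ in $G$, and $R_n$ is the set of relations of length at most $n$. The *word problem* is to decide which words are relations. If $G$ is finitely presented, then $G=\langle A\mid R_n\rangle$ for all large $n$, since inverse letters can be replaced by words in $A^*$.

The *McKinsey program* of a finite presentation searches in parallel for a derivation of its input from the relations and for a finite quotient in which the input is nontrivial. It solves the word problem whenever the presented group is residually finite.

Algebras are associative, have a unit, and are taken over $\mathbb F_2$. An algebra is *residually finite* if every nonzero element lies outside some two-sided ideal of finite codimension.

Let $\varphi_0,\varphi_1,\dots$ be the partial functions from $\mathbb N$ to $\{0,1\}$ computed by a standard list of one-tape Turing machines with unary input. We write $f[n]$ for $(f(0),\dots,f(n-1))$. Let $f_e$ be the total function obtained from $\varphi_e$ by replacing undefined values by $0$. We call $e$ *almost total* if $\varphi_e$ is undefined at only finitely many places.

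A set $X$ is *high* if $\emptyset''\le_T X'$. The halting problem is an example. Besides the recursion theorem we use two classical results.

- **Martin [14].** $X$ is high iff some $X$-recursive function $g$ *dominates* every recursive function $h$, that is, $g(n)\ge h(n)$ for almost all $n$.
- **Pitt [19].** If a randomized learner identifies each member of a class of recursive functions in the limit with probability at least $\varepsilon>1/(r+1)$, then there are $r$ deterministic learners such that each member is identified by one of them.

## 3 Models for learning infinite group environments

**Definition 1 (Group environment).** A group environment is a pair $(G,A)$, where the finite set $A$ of actions generates the group $G$ as a monoid. The states are the elements of $G$, and they carry arbitrary distinct names. Action $a$ leads from $g$ to $ga$.

**Definition 2 (Learner).** A learner is an algorithm that receives $A$ and the name of the initial state. In each step it takes an action, observes the name of the new state, and outputs a program as its hypothesis.

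Unlike [3], we do not require intermediate hypotheses to be total. This only strengthens the negative results. The positive parts of Theorems 3 and 4 use this freedom.

**Definition 3 (Learning).** A learner learns $(G,A)$

1. *behaviourally* if almost all of its hypotheses solve the word problem;
2. *in the limit* if, in addition, almost all of them are the same program.

This must hold for every naming of the states. A class of groups is learnable if one learner learns every environment whose group belongs to the class. A *team* of learners learns the class if every such environment is learned by some member.

In the language of [3], we learn with respect to all presentations. The following observation lets us replace exploration by queries.

**Lemma 1.** *A learner can find out whether a given word is a relation. Conversely, an environment can be simulated with an oracle for its word problem.*

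*Proof.* A word is a relation iff the state has the same name before and after executing it. For the converse, name each state by the first word, in length-lexicographic order, that represents it. □

**Fact 1.** *Let $t$ be recursive. One learner learns in the limit all environments whose word problem is solvable in time $O(t(n))$.*

This is Gold's enumeration method. List all programs with all time limits $ct(n)+c$, and in round $n$ output the first that is correct on all words of length at most $n$. It covers integer matrix groups and hyperbolic groups, for example. It also covers all environments with one action, or with two actions of order 2, since their groups are cyclic or dihedral.

## 4 Group environments from partial functions

All our negative results rest on the following construction. Fix one of two formats for the action set: two actions of finite order, or three actions of order 2.

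**Theorem 1.** *For every $e$ and every total $f:\mathbb N\to\{0,1\}$ extending $\varphi_e$, there is an environment $H(e,f)$ of the chosen format with the following properties.*

1. *Its word problem is decidable with oracle $f$, by one algorithm that receives $e$.*
2. *From $e$ and $i$ one can compute a word $z_{e,i}$ that is a relation of $H(e,f)$ iff $f(i)=0$.*
3. *If $f$ is $0$ at only finitely many places where $\varphi_e$ is undefined, then the group is finitely presented.*
4. *If $f=f_e$, then the group is residually finite.*

In particular, $H(e,f_e)$ is finitely presented and residually finite whenever $e$ is almost total. We pass from a machine to an algebra, then to a group, and finally reduce the number of generators.

### 4.1 From machines to algebras

Consider a deterministic Turing machine with state set $Q$ and tape alphabet $\Sigma\supseteq\{\vdash,\dashv,a,b\}$. Letters to the left of the head are written in a disjoint copy $\bar\Sigma$ of $\Sigma$. A *configuration* is any word $\bar u q v$ with $u,v\in\Sigma^*$ and $q\in Q$, whether or not it has sensible end markers. An instruction for the pair $(q,x)$ gives rewriting rules of one of the forms

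$$qx\to\bar yq',\qquad qx\to q'y,\qquad \bar zqx\to q'zy\quad(z\in\Sigma).$$

Put $S(i,t)=q_s{\vdash}a^ib^t{\dashv}$. From $e$ we compute a system of rules with three parts.

- *Simulation.* Started on $S(i,t)$, the machine simulates $t$ steps of $\varphi_e(i)$ on extra tracks, without passing the end markers. It restores the tape and arrives at $\overline{{\vdash}a^ib^t}\,q{\dashv}$. Here $q$ is $q_0$ or $q_1$ if the output $0$ or $1$ has appeared, and $q_+$ otherwise. This part is an ordinary linear bounded automaton, with no instructions for $q_0,q_1,q_+,q_a,q_b$.
- *Growth.* There is one additional rule, $q_+{\dashv}\to q_b\,b{\dashv}$.
- *Check.* In state $q_b$ the head moves left over $b$. On reading $a$ in state $q_b$ or $q_a$, it moves left and takes state $q_a$. On reading $\vdash$ in either state, it stays and takes state $q_s$. Nothing is overwritten.

At most one rule applies to a configuration, so each configuration has a unique *run*. Only the growth rule changes the length, and it increases it by one. The construction gives the following property.

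> **(R)** After a use of the growth rule, the run either stops without further growth or reaches a word $\alpha S(i,t)\beta$ of the same length. If $\varphi_e(i)$ is undefined, a run from $\alpha S(i,t)\beta$ passes through $\alpha S(i,t')\beta$ for all $t'\ge t$. Otherwise it ends in state $q_{\varphi_e(i)}$. In both cases, each of its words with state $q\in\{q_0,q_1,q_+\}$ has the form $\alpha\,\overline{{\vdash}a^ib^{t'}}\,q{\dashv}\beta$, and so determines $(\alpha,i,\beta)$.

Let $B(e,f)$ be the algebra with generators $Y=\bar\Sigma\cup Q\cup\Sigma$ and the following relations:

- (B1) the two sides of every rule are equal;
- (B2) $xy=0$ for $x\in Q\cup\Sigma$ and $y\in\bar\Sigma\cup Q$;
- (B3) $q_0=0$;
- (B4) $S(i,0)=0$ whenever $\varphi_e(i)$ is undefined and $f(i)=0$.

**Lemma 2.** *Equality in $B(e,f)$ is decidable with oracle $f$, uniformly in $e$, and $S(i,0)=0$ iff $f(i)=0$. The algebra $B(e,f_e)$ is residually finite.*

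*Proof.* Let $\sim$ be the congruence on $Y^*$ generated by (B1). A $\sim$-class is zero in the algebra iff one of its words contains a left side of (B2), (B3) or (B4). The other classes form a basis.

A word containing no left side of (B2) is either a configuration or has no state letter. In the second case it is alone in its class. Configurations are equivalent only to configurations. By determinism, two configurations are equivalent iff their runs share a word.

*Claim 1. If two configurations of length at most $\ell$ are equivalent, then their runs share a word of length at most $\ell+1$.*

Suppose that the runs share a longer word. Both then grow to length $\ell+1$ and grow again. By (R) they contain words $\alpha S(i,t)\beta$ and $\alpha'S(i',t')\beta'$ of length $\ell+1$. Their common tail contains a later word with state $q_0$, $q_1$ or $q_+$, so $(\alpha,i,\beta)=(\alpha',i',\beta')$. Comparing lengths gives $t=t'$. □ *Claim 1.*

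*Claim 2. A configuration is zero iff its run ends in state $q_0$ or contains a factor $S(i,t)$ with $f(i)=0$.*

A run that ends in state $q_0$ consists of zero words. Suppose that the run contains $S(i,t)$ with $f(i)=0$. Either $\varphi_e(i)=0$ and the run ends in state $q_0$, or $\varphi_e(i)$ is undefined and $S(i,t)\sim S(i,0)=0$.

Conversely, the run of a zero configuration meets the run of a word $w$ containing $q_0$ or a left side $S(i,0)$ of (B4). In the first case $w$ is the last word of both runs. In the second case every tail of the run of $w$ contains some $S(i,t)$. □ *Claim 2.*

Claim 1 makes $\sim$ decidable on configurations. To decide whether a configuration is zero, follow its run until it stops, repeats a word, or shows a factor $S(i,t)$. By (R), one of these happens. In the first two cases Claim 2 gives the answer. In the third, Claim 2 and (R) show that the configuration is zero iff $f(i)=0$. Thus we can write every element in the basis, and the first two assertions follow.

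For residual finiteness we count divisors, as in [11]. Let $f=f_e$. By (R) and Claim 2, the run of a nonzero configuration has bounded word length. Lengths never decrease along runs, so the same bound holds for all equivalent words. Hence every basis class is finite.

Given $r\ne0$, call a basis class a *divisor* if it contains a factor of a word in one of the classes occurring in $r$. There are finitely many divisors. The remaining basis classes span an ideal of finite codimension that does not contain $r$. □

### 4.2 From algebras to groups

Let $W$ be the free product of $m$ groups of order 2, with generators $w_1,\dots,w_m$, and let $\rho:\mathbb F_2[W]\to\Lambda$ be a surjection of algebras. Let $U$ be the free product of $m+2$ groups of order 2, with generators $d_1,\dots,d_m,\pi,\tau$. Then $U\times W$ acts on the additive group $\Lambda^2$ by

$$w\cdot(r,s)=(r\rho(w)^{-1},\,s\rho(w)^{-1}),\qquad d_j\cdot(r,s)=(\rho(w_j)r,\,s),$$

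$$\pi\cdot(r,s)=(s,r),\qquad \tau\cdot(r,s)=(r+s,\,s).$$

Define $G(\Lambda)=\Lambda^2\rtimes(U\times W)$. It is generated by $x=(1,0)$ and the generators of $U$ and $W$, all of which have square $1$.

The next proof spreads one commutation relation by conjugation. Similar devices occur in [2, 5] and in presentations of Steinberg groups [12]. Steinberg groups have recently also been used to obtain finitely presented residually finite groups from algebras [18].

**Lemma 3.**

1. *If $\Lambda$ is finitely presented, then so is $G(\Lambda)$.*
2. *If $\Lambda$ is residually finite, then so is $G(\Lambda)$.*

*Proof. ad 1.* First let $\Lambda=\mathbb F_2[W]$. Write $g\cdot h$ for $ghg^{-1}$. Let $P$ be obtained from a finite presentation of $U\times W$ by adding a generator $x$ and, with $y=\pi\cdot x$, the relations

$$x^2=1,\quad [x,y]=1,\quad d_j\cdot x=w_j\cdot x,\quad d_j\cdot y=y,\quad \tau\cdot x=x,\quad \tau\cdot y=xy.$$

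These hold in $G(\Lambda)$. For $w\in W$ put $x_w=w\cdot x$ and $y_w=w\cdot y$. Since $U$ commutes with $W$, in $P$ we have

$$d_j\cdot x_w=x_{ww_j},\quad d_j\cdot y_w=y_w,\quad \tau\cdot x_w=x_w,\quad \tau\cdot y_w=x_wy_w,$$

and $\pi$ exchanges $x_w$ and $y_w$. Hence the $x_w$ and $y_w$ generate a normal subgroup $K$.

Conjugating $[x,y]=1$ by $w$ gives $[x_w,y_w]=1$. Conjugating further by the $d_j$ gives $[x_v,y_w]=1$ for all $v,w\in W$. Applying $\tau$ gives $[x_v,x_wy_w]=1$, and therefore $[x_v,x_w]=1$. Applying $\pi$ gives $[y_v,y_w]=1$.

So $K$ is an $\mathbb F_2$-vector space spanned by the $x_w$ and $y_w$. These map to a basis of $\Lambda^2$. The map $P\to G(\Lambda)$ is thus an isomorphism on $K$ and on $P/K=U\times W$, and hence is an isomorphism.

For a general finitely presented $\Lambda$, the ideal $I=\ker\rho$ has finitely many generators $r_1,\dots,r_k$. The kernel of $G(\mathbb F_2[W])\to G(\Lambda)$ is $I\oplus I$. It is the normal closure of the elements $(r_l,0)$, because the $d_j$ multiply the first coordinate from the left, the $w_j$ multiply it from the right, and $\pi$ exchanges the coordinates.

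*ad 2.* The group $U\times W$ is residually finite, being a product of virtually free groups. So it suffices to consider nonzero $(r,s)\in\Lambda^2$. Choose an ideal $J$ of finite codimension that does not contain both entries. Then $(r,s)$ has nontrivial image in the finite group $V\rtimes\mathrm{GL}(V)$, where $V=(\Lambda/J)^2$. □

### 4.3 Reducing the number of actions

We use a wreath product in the manner of [16]. Let $G$ be a nontrivial group generated by elements $g_1,\dots,g_k$ of square $1$, and put $n=2^{k+2}$. Depending on the chosen format, let $D$ be the cyclic or the dihedral group acting naturally on $\mathbb Z/n$.

Let $c\in G^{\mathbb Z/n}$ have entry $g_j$ at position $2^j$ for $1\le j\le k$, and entry $1$ elsewhere. Put $H=\langle c,D\rangle\le G^{\mathbb Z/n}\rtimes D$. Its actions are $c$ and a generating rotation, or $c$ and two generating reflections.

Call a word in $g_1,\dots,g_k$ *even* if every letter occurs an even number of times.

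**Lemma 4.** *From an even word $v$ one can compute a word in the actions of $H$ whose value has entry $v$ at position $0$ and entry $1$ elsewhere. Moreover, $H$ has finite index in $G^{\mathbb Z/n}\rtimes D$.*

*Proof.* Let $c_j$ be the conjugate of $c$ obtained by rotating position $2^j$ to $0$. Its other nontrivial entries lie at the positions $2^l-2^j$ with $l\ne j$. These differences are nonzero and pairwise distinct modulo $n$. So at each position other than $0$, at most one $c_j$ has a nontrivial entry. Substituting $c_j$ for $g_j$ in $v$ therefore gives the required word.

Even words represent a subgroup $G_0$ of index at most $2^k$ in $G$. By rotating, we see that $H$ contains $G_0^{\mathbb Z/n}$. □

*Proof of Theorem 1.* Let $\Lambda$ be the algebra of $2\times2$ matrices over $B(e,f)$, with matrix units $E_{kl}$. It is generated by $1+E_{12}$, $1+E_{21}$ and the elements $1+yE_{12}$ for $y\in Y$. All of these have square $1$, so they define a surjection $\rho$. Let $H(e,f)$ be the environment $H$ obtained from $G=G(\Lambda)$.

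*ad 1.* We can evaluate a word coordinatewise in the wreath product and then in the semi-direct product. This reduces the word problem to those of $D$ and $U\times W$ and to equality in $B(e,f)$. Lemma 2 applies.

*ad 2.* Put $r=S(i,0)E_{11}$. Without using $f$, we can express $r$ in the generators of $\Lambda$ and compute a word $v$ representing $(0,r)\in G(\Lambda)$. The even word $(\tau v)^2$ represents $(r,0)$, which is trivial iff $f(i)=0$. Lemma 4 turns it into $z_{e,i}$.

*ad 3.* In this case (B4) is a finite list. So $B(e,f)$ and $\Lambda$ are finitely presented. By Lemma 3, so is $G^{\mathbb Z/n}\rtimes D$, and hence so is its finite index subgroup $H$.

*ad 4.* By Lemma 2, $B(e,f_e)$ is residually finite, and hence so is $\Lambda$. By Lemma 3, so are $G^{\mathbb Z/n}\rtimes D$ and its subgroup $H$. □

## 5 An analysis of the learning models

A *guesser* is a total function $N(e,\sigma)\in\mathbb N$ of an index $e$ and a finite binary sequence $\sigma$. It *learns $e$* if $N(e,f_e[n])$ converges to some $p$ with $\varphi_p=f_e$.

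**Lemma 5.** *For every learner $L$ there is a recursive guesser $N$ such that the following holds for all $e$ and all total $f$ extending $\varphi_e$. If $L$ learns $H(e,f)$ behaviourally, then almost all values $N(e,f[n])$ are indices of $f$. If $L$ learns it in the limit, then these values also converge. If $L$ uses an oracle or coin tosses, the same holds with $N$ using them too.*

*Proof.* By Lemma 1 and Theorem 1, we can simulate $L$ on $H(e,f)$ with oracle $f$. On input $(e,\sigma)$, run this simulation for $|\sigma|$ computation steps with $\sigma$ in place of $f$, stopping early if a value beyond $\sigma$ is needed. If no hypothesis has appeared, output $0$.

Otherwise output an index of the program that, on input $i$, applies the last hypothesis to $z_{e,i}$ and returns $0$ for "relation" and $1$ for "no relation". This index depends only on $e$ and the hypothesis. Along $f$, the number of simulated steps of $L$ tends to infinity. □

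Since only the environments $H(e,f)$ are used, all negative results below hold for each of the two formats separately.

### 5.1 Learning groups with solvable word problem

With Theorem 1 available, the diagonal argument of Bārzdiņš [4] shows that excluding unsolvable word problems does not restore learnability.

**Theorem 2.** *The class of finitely presented groups with solvable word problem is not learnable behaviourally.*

*Proof.* Suppose it is, and let $N$ be given by Lemma 5. Using the recursion theorem, we define $\varphi_e$ to be $0$ on a set $Z$ and undefined elsewhere. Start with $Z=\emptyset$, and let $f$ always denote the function that is $0$ on $Z$ and $1$ elsewhere. Search for an $n$ above all elements of $Z$ such that the program $N(e,f[n])$ outputs $1$ on input $n$. Add $n$ to $Z$ and repeat.

The final set $Z$ is enumerated in increasing order, so the final $f$ is recursive. By Theorem 1, $H(e,f)$ is finitely presented and has solvable word problem. If some search never ends, then almost all guesses along $f$ are wrong. If all searches end, then the guess $N(e,f[n])$ is wrong for each of the infinitely many $n\in Z$. Both cases contradict Lemma 5. □

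### 5.2 Learning residually finite groups

The groups just used need not be residually finite. To stay in that class, we have to construct almost total indices.

We define $\varphi_e$ over times $t=0,1,\dots$. Each position $i\in\mathbb N$ is *unused*, *reserved*, or *assigned* a value. Positions are taken into use in increasing order, and at the end of every time step the least unused position is assigned $0$.

A position is always reserved *for* some program $p$. If $i$ is reserved for $p$ at the beginning of time $t$, and $\varphi_p(i)$ yields $0$ within $t$ steps, then $i$ is assigned $1$. We call this a *hit* of the position and of the program. To *release* a reserved position is to assign it $0$.

The *current function* is $1$ on the positions assigned $1$ so far, and $0$ elsewhere. We write $f^t$ for the current function at the end of time $t$. Then $f^t$ converges pointwise to $f_e$. Moreover:

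> **(∗)** If a position reserved for $p$ is never released, then $\varphi_p\ne f_e$.

Indeed, at such a position $i$ we have $f_e(i)=1$ iff $\varphi_p(i)=0$.

**Theorem 3.** *Let $\mathcal C$ be the class of finitely presented residually finite groups.*

1. *$\mathcal C$ is learnable behaviourally.*
2. *$\mathcal C$ is not learnable in the limit, even by a finite team.*
3. *There is no $\varepsilon>0$ for which a randomized learner learns every environment from $\mathcal C$ in the limit with probability at least $\varepsilon$.*

*Proof. ad 1.* In round $n$, determine $R_n$ and output the McKinsey program of $\langle A\mid R_n\rangle$.

*ad 2.* By Theorem 1 and Lemma 5, it suffices to find, for recursive guessers $N_1,\dots,N_r$, an almost total $e$ that none of them learns. By the recursion theorem the construction may use $e$.

We run $\mathrm{Attack}(\{1,\dots,r\})$. The procedure $\mathrm{Attack}(\emptyset)$ does nothing. For $J\neq\emptyset$, $\mathrm{Attack}(J)$ works as follows, where $f$ denotes the current function.

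- *Start.* Let $n$ be the least unused position. For every $j\in J$, reserve a position for $p_j=N_j(e,f[n])$.
- *Watch.* At each later time, let $u$ be the number of used positions and compute
 $$J'=\{j\in J\mid N_j(e,f[n'])\ne p_j\text{ for some }n'\text{ with }n<n'\le u\}.$$
 If $J'=J$, cancel the subcall if there is one, release the positions of this call, and return to Start. Otherwise keep $\mathrm{Attack}(J')$ running as a subcall. Cancel it and begin it anew whenever $J'$ changes or a position of this call is hit.

Cancelling a call also cancels its subcalls and releases all positions reserved by these calls. At each time the hits are made first, and then the calls act from the outermost inwards.

Nested calls have strictly decreasing sets $J$. So at most $r^2$ positions are reserved at any time, and $e$ is almost total.

*Claim. If a call $\mathrm{Attack}(J)$ is never cancelled, then no $N_j$ with $j\in J$ learns $e$.*

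We use induction on $|J|$. No position of an enclosing call is hit after this call begins, since that would cancel it. Hence, whenever the call reaches Start, the current function agrees with $f_e$ on all used positions. If this happens infinitely often, then each $N_j$ with $j\in J$ changes its guess infinitely often along $f_e$.

Otherwise, consider the period after the last Start and the last hit of a position of this call. Whenever the subcall is begun anew in this period, the current function is final on all used positions. The witnesses $n'$ for the members of $J'$ therefore remain valid, and $J'$ can only grow. So $J'$ stabilizes at a proper subset of $J$, and the last subcall is never cancelled. By induction, no member of $J'$ learns $e$.

For $j\in J\setminus J'$, pointwise convergence gives $N_j(e,f_e[n'])=p_j$ for all $n'>n$. The position reserved for $p_j$ is never released, so $p_j$ is wrong by (∗). □ *Claim.*

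The outermost call is never cancelled, which proves Assertion 2.

*ad 3.* By Lemma 5, such a learner would identify the sequences $(e,f_e(0),f_e(1),\dots)$, for almost total $e$, with probability at least $\varepsilon$. Pitt's theorem would give finitely many recursive guessers that together learn all almost total $e$. We have just excluded this. □

Assertions 2 and 3 also apply to learners that output finite presentations, since a presentation can be replaced by its McKinsey program.

### 5.3 Learning with oracles

The obstacle in Theorem 3 is computational, and its strength can be determined exactly.

**Theorem 4.** *Let $\mathcal C$ be the class of finitely presented residually finite groups. For $X\subseteq\mathbb N$ the following are equivalent.*

1. *$X$ is high.*
2. *Some learner with oracle $X$ converges to a finite presentation in every environment from $\mathcal C$.*
3. *$\mathcal C$ is learnable in the limit with oracle $X$.*

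*Proof. 1 implies 2.* Let $g$ be an $X$-recursive function dominating all recursive functions. Fix a list of all pairs $(m,c)\in\mathbb N^2$ and an algorithm that enumerates the consequences of a finite set of relations. In round $n$, find the first pair such that, for all $k\le n$, every word of $R_k$ appears among the consequences of $R_m$ within $g(k)+c$ steps. Output $\langle A\mid R_m\rangle$.

If $R_m$ does not present the target, then $(m,c)$ is eventually rejected for good. If it does, then the time needed to list $R_k$ is a recursive function of $k$, because the word problem is solvable. Hence some pair is never rejected, and the learner converges to a presentation of the target.

*2 implies 3.* Output McKinsey programs.

*3 implies 1.* Let $N$ be an $X$-recursive guesser that learns every almost total $e$, and suppose that $X$ is not high. The construction of $\varphi_e$ can no longer consult $N$. We therefore define a family of constructions with fixed schedules and choose one of them afterwards.

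Let $\psi_0,\psi_1,\dots$ list the partial recursive functions from $\mathbb N$ to $\mathbb N$. Define $T_k\subseteq\mathbb N$ as follows. Its first element is $0$. The successor of $s\in T_k$ is the least $t>s$, if any, such that $\psi_k(s)$ halts within $t$ steps with value at most $t$. The sets $T_k$ are uniformly decidable. For every recursive $h$, some $T_k$ is infinite and has $s'\ge h(s)$ for all consecutive elements $s<s'$.

For $k,l\in\mathbb N$ we compute an index $e=e(k,l)$ for the following construction. Put $m(s)=|T_l\cap[0,s]|$. At each time $s\in T_k$ a new *round* begins. We release all reserved positions and reserve one position for each program $p<m(s)$ that has not yet been hit. Only positions of a last round can remain unassigned, so $e$ is almost total.

For $s\in T_k$, let $\gamma(k,l,s)$ be the least $t>s$ such that

$$t\in T_k\qquad\text{or}\qquad N(e,f^t[t])\ge m(s).$$

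Such a $t$ exists. Indeed, if $s$ begins the last round, then by (∗) no $p<m(s)$ is an index of $f_e$. In that case also $f^t=f_e$ for large $t$, and $N$ converges to an index of $f_e$.

Hence there is a nondecreasing $X$-recursive function $\Gamma$ with $\Gamma(s)\ge\gamma(k,l,s)$ whenever $k,l\le s$ and $s\in T_k$.

*Choice of $k$.* By Martin's theorem, some increasing recursive $h$ satisfies $h(s)>\Gamma(\Gamma(s))$ for infinitely many $s$. Choose $k$ so that $T_k=\{s_0<s_1<\cdots\}$ is infinite and $s_{n+1}\ge h(s_n)$. Call round $n$ *long* if $s_{n+1}>\Gamma(s_n)$. There are infinitely many long rounds. Otherwise, for all large $s$ and the $n$ with $s_{n-1}\le s<s_n$, we would have

$$h(s)\le h(s_n)\le s_{n+1}\le\Gamma(\Gamma(s_{n-1}))\le\Gamma(\Gamma(s)).$$

*Choice of $l$.* Whether a round is long does not depend on $l$. For $j\geq1$, let $b(j)$ be the time at which the $2j$-th long round begins. This function is $X$-recursive. By Martin's theorem again, some increasing recursive $h'$ satisfies $h'(j)>b(j)$ for infinitely many $j$. Using the function $s\mapsto h'(s+1)$, choose $l$ so that $T_l=\{r_0<r_1<\cdots\}$ is infinite and $r_j\ge h'(j)$ for $j\ge1$.

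For infinitely many $j$, at least $2j$ long rounds begin before time $r_j$. These rounds reserve positions only for programs $p<j$, and each program is hit at most once. So at least $j$ of them contain no hit. Thus there are infinitely many long rounds without a hit.

Let such a round begin at $s\ge k,l$, and put $t=\gamma(k,l,s)$. Since the round is long, $t$ precedes the next round, and therefore $N(e,f^t[t])\ge m(s)$. At the end of time $t$, every position below $t$ is assigned or is reserved in this round. None of the reserved positions is ever hit, so $f^t[t]=f_e[t]$.

Since $m(s)$ tends to infinity, the guesses of $N$ along $f_e$ are unbounded. This contradicts the assumption that $N$ learns $e$. □

## 6 Conclusions

Undecidability is not the only obstacle to learning finitely presented environments. A common recursive time bound for the word problem allows learning in the limit. Residual finiteness allows behavioural learning, but convergence requires a high oracle. Solvability of the word problem alone does not even allow behavioural learning. These distinctions already occur with two actions.

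One natural class remains unsettled. Finitely presented simple groups are learnable behaviourally, because in such a group a word is nontrivial iff adding it as a relation collapses the group. By the recently announced proof of the Boone–Higman conjecture [17], their word problems have no common recursive time bound, so Fact 1 does not apply. We do not know whether they are learnable in the limit.

## References

1. L.M. Adleman and M. Blum. Inductive inference and unsolvability. *J. Symbolic Logic*, 56:891–900, 1991.
2. L. Bartholdi. Endomorphic presentations of branch groups. *J. Algebra*, 268:419–443, 2003.
3. G. Bartók, Cs. Szepesvári, and S. Zilles. Active learning of group-structured environments. In *Proc. Algorithmic Learning Theory*, 2008.
4. J. Bārzdiņš. Two theorems on the limiting synthesis of functions. In *Theory of Algorithms and Programs*, volume 1, pages 82–88. Latvian State University, 1974. In Russian.
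5. G. Baumslag. A finitely presented metabelian group with a free abelian derived group of infinite rank. *Proc. Amer. Math. Soc.*, 35:61–62, 1972.
6. N. Bazhenov, E. Fokina, and L. San Mauro. Learning families of algebraic structures from informant. *Inform. Comput.*, 275, 2020.
7. W.W. Boone and H. Rogers. On a problem of J.H.C. Whitehead and a problem of Alonzo Church. *Math. Scand.*, 19:185–192, 1966.
8. M.R. Bridson and H. Wilton. On the difficulty of presenting finitely presentable groups. *Groups Geom. Dyn.*, 5:301–325, 2011.
9. J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoret. Comput. Sci.*, 25:193–220, 1983.
10. E.M. Gold. Language identification in the limit. *Inform. Control*, 10:447–474, 1967.
11. O. Kharlampovich, A. Myasnikov, and M. Sapir. Algorithmically complex residually finite groups. *Bull. Math. Sci.*, 7:309–352, 2017.
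12. S. Krstić and J. McCool. Presenting $GL_n(k\langle T\rangle)$. *J. Pure Appl. Algebra*, 141:175–183, 1999.
13. M. Kummer and F. Stephan. On the structure of degrees of inferability. *J. Comput. System Sci.*, 52:214–238, 1996.
14. D.A. Martin. Classes of recursively enumerable sets and degrees of unsolvability. *Z. Math. Logik Grundlagen Math.*, 12:295–310, 1966.
15. J.C.C. McKinsey. The decision problem for some classes of sentences without quantifiers. *J. Symbolic Logic*, 8:61–76, 1943.
16. B.H. Neumann and H. Neumann. Embedding theorems for groups. *J. London Math. Soc.*, 34:465–479, 1959.
17. OpenAI. Finite algebraic envelopes and the Boone–Higman conjecture. Preprint, github.com/openai/math, 2026.
18. OpenAI. An infinite finitely presented residually finite 2-group. Preprint, github.com/openai/math, 2026.
19. L. Pitt. Probabilistic inductive inference. *J. ACM*, 36:383–433, 1989.
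20. E. Rauzy. Remarks and problems about algorithmic descriptions of groups. arXiv:2111.01190, 2021.
21. C.H. Smith. The power of pluralism for automatic program synthesis. *J. ACM*, 29:1144–1165, 1982.
22. F. Stephan and Y. Ventsov. Learning algebraic structures from text. *Theoret. Comput. Sci.*, 268:221–273, 2001.
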